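# Limits of Width and Forgetting under Concept Drift

Claude

*Autonomous unpublished manuscript*

### The tracking exponent 4/3 for sigmoidal soft committee machines

**Abstract.** We determine how far surplus hidden units and forgetting can reduce the error of a soft committee machine that tracks a diffusing teacher by on-line gradient descent. All results concern the differential equations of the high-dimensional limit, with Gaussian inputs, fixed output weights and a fixed number of orthonormal teacher vectors. Forgetting may be any non-expanding linear mixing of the student's weight vectors, constant or adaptive, combined with additive noise.

Let $K$ be the student width and let $\tilde\delta$, the ratio of drift strength to learning rate, be small. We prove that the time-averaged error is at least of order $\tilde\delta/K$ for ReLU units, $\tilde\delta/K+\tilde\delta^{4/3}$ for sigmoidal (Erf) units, and $\tilde\delta$ for softplus units. This holds for every learning rate and initial state. For learning rates below a constant times $1/K$, widths divisible by the teacher's, and a start near the target, a constant matrix-valued weight decay attains all three bounds, the second up to logarithms. We also show that, with symmetric mixing, an Erf network of any width has no specialized stationary state for $\tilde\delta\ge 2/(9\pi)\approx0.0707$. The critical drift reported for two units is $0.0615$.

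**Keywords:** concept drift · layered neural networks · over-parameterization · weight decay · lower bounds

## 1 Introduction

A system that learns a moving target lags behind it. In gradient-based training the lag is governed by the ratio $\tilde\delta$ of the drift strength to the learning rate. At a given learning rate, two natural remedies are to enlarge the network and to discard outdated information.

Straat et al. [1], continuing [2], studied the second remedy for soft committee machines (SCM) with two hidden units. They integrated the ordinary differential equations (ODE) of on-line learning [3, 4] and found that weight decay can lower the tracking error, with marked differences between ReLU and Erf activation. They also located a critical drift beyond which the hidden units fail to specialize. For future work they proposed students wider than the teacher, other activation functions, and other mechanisms of forgetting, such as additive noise.

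We consider these three extensions together and optimize over the mechanism of forgetting. For small $\tilde\delta$ and a fixed teacher size, the outcome is:

| Activation | Order of the smallest tracking error at width $K$ |
|---|---|
| ReLU | $\tilde\delta/K$ |
| Erf, tanh | $\tilde\delta/K+\tilde\delta^{4/3}$, up to a factor $\ln^2(1/\tilde\delta)$ |
| softplus, shifted to vanish at $0$ | $\tilde\delta$ |

The lower bounds hold along every trajectory of the ODE with non-expanding forgetting. The matching constructions require a learning rate of at most $c/K$, a width divisible by the teacher's, and a start near the target.

The middle row is the main result. A ReLU unit can be split into many small copies, which multiplies its effective learning rate. This familiar argument fails for sigmoidal units. Nevertheless, width and forgetting together improve their error exponent from $1$ to $4/3$, and no further.

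An error proportional to $\tilde\delta$ is classical for linear adaptive filters [5]. Vicente et al. [6] optimized the modulation function of on-line learning under drift, for a student with the teacher's architecture. Madden et al. [7] proved lower bounds for first-order tracking of adversarially moving, strongly convex objectives. For static teachers, noise and regularizers in the SCM were analysed in [8], and surplus units in [9]. Recent empirical studies address adaptive decay [10] and compare multiple time scales with larger networks [11]. We know of no earlier bound on the tracking error that is uniform over the width and the mechanism of forgetting.

Several ingredients are borrowed. Our construction combines fast and slow weights [12], geometrically spaced time scales [13], elastic coupling [14] and the cancelling pairs of units used in lazy training [15]. It pairs fine scales with coarse ones, as in sparse grids [16]. The potential in our lower bound is a relative of ridge leverage scores [17]. The bound on the critical drift uses the standard inertia argument for Lyapunov equations [18].

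Section 2 introduces the model and the tools. Section 3 states, proves and discusses the results, and Sec. 4 concludes.

## 2 Model and Methods

### 2.1 Student teacher scenario under real drift

For a standard Gaussian input $\xi\in\mathbb R^N$, the student and teacher outputs are
$$y=\sum_{i=1}^K g(h_i),\qquad \tau=\sum_{m=1}^M g(b_m),\qquad h_i=w_i\cdot\xi,\quad b_m=B_m\cdot\xi .$$
The $B_m$ are orthonormal. As in [1], they are displaced randomly at each step $\mu$, with $B_m(\mu)\cdot B_m(\mu-1)=1-\delta/N$.

We write $\langle\cdot\rangle$ for the average over $\xi$ and $\|f\|=\langle f^2\rangle^{1/2}$. The residual is $e=\tau-y$ and the generalization error is $\epsilon_g=\frac12\|e\|^2$. For matrices, $|\cdot|$ and the dot denote the Frobenius norm and inner product.

Throughout, $g$ is Lipschitz and not affine. We call $g$ *smooth* if it is $C^2$ with bounded $g''$. The main examples are the ReLU $\max(x,0)$, the odd smooth function $\operatorname{erf}(x/\sqrt2)$, and the convex smooth softplus $\beta^{-1}\ln[(1+e^{\beta x})/2]$. Positive constants $c,C$ depend only on $g$ and $M$ and may change from line to line.

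### 2.2 Mechanisms of forgetting

We consider the updates
$$w_i\;\to\;w_i+\frac{\eta}{N}\Big[e\,g'(h_i)\,\xi-\sum_k\Gamma_{ik}w_k\Big]+\text{noise},\qquad \Gamma+\Gamma^\top\succeq0 .$$
The noise is centered, isotropic in input space and independent of the example. Its expected Gram matrix is $(\eta/N)\Sigma$, with $\Sigma\succeq0$.

The condition on $\Gamma$ says that forgetting does not amplify the weights. Both $\Gamma$ and $\Sigma$ may depend on time and on the state. Ordinary weight decay is $\Gamma=\tilde\gamma I$. Decay schedules, unit-specific decay, averaging between units and shrink-and-perturb [19] are also included.

### 2.3 Mathematical analysis of the training dynamics

(a) *Order parameters.* Let $W$ and $B$ have columns $w_i$ and $B_m$, and put $R=W^\top B$ and $Q=W^\top W$. The state space is the convex set $\mathcal S=\{(R,Q):Q\succeq RR^\top\}$. Every state is realized by vectors in $\mathbb R^{K+M}$, and we use such a realization to evaluate averages.

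(b) *Continuous time limit.* Set $t=\eta\mu/N$ and $\tilde\delta=\delta/\eta$. The ODE of [1], with the general forgetting term, are
$$\dot R=G^\top B-\Gamma R-\tilde\delta R,\qquad
\dot Q=G^\top W+W^\top G-\Gamma Q-Q\Gamma^\top+\eta\,G^{(2)}+\Sigma. \tag{1}$$
Here $G$ has columns $\langle e\,g'(h_i)\,\xi\rangle$, and the matrix $G^{(2)}_{ik}=\langle e^2g'(h_i)g'(h_k)\rangle$ is positive semidefinite.

Setting $\eta=0$ gives the limit of small learning rates used in [1], where $t$ is called $\tilde\alpha$. We read the values of $\tilde\delta$ in [1] as the coefficient in (1), although the rescaling is printed there as a product.

(c) *Tracking error.* We take (1) as the definition of the model. A *training process* is a locally absolutely continuous curve in $\mathcal S$ that satisfies (1) for almost all $t\ge0$, for some $\Gamma(t)$ and $\Sigma(t)$ as in Sec. 2.2. Its tracking error is
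$$\bar\epsilon=\liminf_{T\to\infty}\frac1T\int_0^T\epsilon_g\,dt .$$

### 2.4 A potential for lower bounds

For $\lambda>0$ we measure how well the teacher vectors can be assembled from the student vectors:
$$\Delta=\min_{X\in\mathbb R^{K\times M}}\big(|B-WX|^2+\lambda|X|^2\big)=M-\operatorname{tr}R^\top(Q+\lambda I)^{-1}R. \tag{2}$$
Then $0<\Delta\le M$. From now on $X=(Q+\lambda I)^{-1}R$ is the minimizer, and $V=B-WX$ has columns $v_m$. We have
$$W^\top V=\lambda X,\qquad Z:=B^\top V=V^\top V+\lambda X^\top X,\qquad \operatorname{tr}Z=\Delta. \tag{3}$$

The first lemma shows that drift raises $\Delta$ and that only the residual can lower it.

**Lemma 1.** *Along every training process, for almost all $t$,*
$$\dot\Delta\ \ge\ 2\tilde\delta\,(M-\Delta)-\frac{\Delta}{\lambda}\Big(C\|e\|\sqrt\Delta+\|e\|^2\Big).$$

*Proof.* Differentiating (2) gives $\dot\Delta=-2\operatorname{tr}X^\top\dot R+\operatorname{tr}X^\top\dot QX$. We insert the terms of (1) in turn.

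- The drift contributes $2\tilde\delta\operatorname{tr}X^\top R=2\tilde\delta(M-\Delta)$.
- The term $\eta G^{(2)}+\Sigma$ contributes a non-negative amount.
- Forgetting contributes $2\operatorname{tr}X^\top\Gamma(R-QX)=2\lambda\operatorname{tr}X^\top\Gamma X\ge0$.

For a vector $v$ write $\xi_v=v\cdot\xi$ and $\partial_v=v\cdot\nabla_\xi$. By (3), the gradient terms contribute
$$-2\operatorname{tr}X^\top G^\top V=-\frac2\lambda\operatorname{tr}V^\top WG^\top V=-\frac2\lambda\sum_m\langle e\,\xi_{v_m}\,\partial_{v_m}y\rangle .$$

We bound these averages independently of $K$, using $\partial_vy=\partial_v\tau-\partial_ve$. First, $|\partial_v\tau|\le C|B^\top v|$. Second, Gaussian integration by parts gives
$$-\langle e\,\xi_v\,\partial_ve\rangle=-\tfrac12\langle\xi_v\,\partial_v(e^2)\rangle=\tfrac12\big\langle(|v|^2-\xi_v^2)\,e^2\big\rangle\le\tfrac12|v|^2\|e\|^2 .$$
Hence
$$\langle e\,\xi_v\,\partial_vy\rangle\le C\|e\|\,|v|\,|B^\top v|+\tfrac12\|e\|^2|v|^2 .$$
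By (3), $\sum_m|v_m|^2\le\Delta$. Since $Z\succeq0$, also $\sum_m|v_m||B^\top v_m|\le|V||Z|\le\Delta^{3/2}$. Summing over $m$ proves the claim. ∎

The second lemma shows that a small error forces $\Delta$ to be small. This is where the activation functions differ.

**Lemma 2.** *For every state and every $0<\lambda\le1$:*

*(a) $\Delta\le C(\|e\|^2+\lambda K)$.*

*(b) If $g$ is smooth, then $\Delta\le C(\|e\|+\lambda)$.*

*(c) If $g$ is smooth and convex, then $\Delta\le C(\|e\|^2+\lambda)$.*

*Proof.* Let $b$ denote a standard Gaussian variable.

(a) Since $g'$ is not almost everywhere constant, there is $\varphi\in C_c^\infty(\mathbb R)$ with $\langle\varphi(b)\rangle=0$ and $\langle\varphi(b)g'(b)\rangle=1$. The $b_m$ are independent, so $\langle\varphi(b_m)\nabla\tau\rangle=B_m$.

Put $X'_{im}=\langle\varphi(b_m)g'(h_i)\rangle$. Column $m$ of $B-WX'$ is then $\langle\varphi(b_m)\nabla e\rangle$. Its component along any unit vector $u$ is
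$$\big\langle e\,[\varphi(b_m)\xi_u-\varphi'(b_m)\,B_m\cdot u]\big\rangle\le C\|e\| .$$
Inserting $X'$ in (2) gives
$$\Delta\le C\|e\|^2+\lambda|X'|^2. \tag{4}$$
The entries of $X'$ are bounded, so $|X'|^2\le CK$.

(b) The function $g''$ is not constant, because $g$ is Lipschitz and not affine. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\langle\chi(b)\rangle=0$ and $\langle\chi(b)g''(b)\rangle=1$. For every $v$,
$$(B_m\cdot v)^2=\langle\chi(b_m)\partial_v^2\tau\rangle=\langle\chi(b_m)\partial_v^2y\rangle+\langle\chi(b_m)\partial_v^2e\rangle\le C|W^\top v|^2+C|v|^2\|e\| .$$
Here we used $\partial_v^2y=\sum_ig''(h_i)(w_i\cdot v)^2$ and integrated the last average by parts twice.

Take $v=v_m$. By (3), $B_m\cdot v_m=Z_{mm}$, $|W^\top v_m|^2\le\lambda Z_{mm}$ and $|v_m|^2\le Z_{mm}$. Thus $Z_{mm}\le C(\lambda+\|e\|)$, and we sum over $m$.

(c) Now $\langle g''(b)\rangle>0$, and the derivation of (4) also applies to $\varphi(b)=b/\langle g''(b)\rangle$. For this choice, $X'_{im}=R_{im}\langle g''(h_i)\rangle/\langle g''(b)\rangle$. Since $0\le g''\le C$,
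$$\sum_i(X'_{im})^2\le C\sum_iR_{im}^2\langle g''(h_i)\rangle=C\langle(b_m^2-1)\,y\rangle\le C(1+\|e\|).$$
The claim follows from (4) and $\lambda\|e\|\le\lambda+\|e\|^2$. ∎

### 2.5 Tied networks

For the constructions let $K=LM$, and assign a block of $L$ student vectors $w_{im}$, $i=1,\dots,L$, to each teacher unit $m$. A *template* is a matrix $P=(P_{ij})$ with $L$ rows and mutually orthogonal columns of squared norms $\nu_j>0$. Decompose
$$w_{im}=\sum_jP_{ij}\,\theta_{jm}+w'_{im},\qquad \theta_{jm}=\nu_j^{-1}\sum_iP_{ij}w_{im}.$$
Let $\theta_j$ be the matrix with columns $\theta_{jm}$, and let $W'$ collect the $w'_{im}$. We set
$$x_j=\theta_j-B,\qquad z_{jm}=\theta_{jm}\cdot\xi,\qquad u_{jm}=z_{jm}-b_m .$$
A state is *tied* if $W'=0$. In that case $y=\sum_mY(z_{\cdot m})$, where $Y(z)=\sum_ig((Pz)_i)$.

Fix a distinguished column $o$ and numbers $a_j\ge0$ and $\Lambda>0$. Take $\Sigma=0$, and define a constant symmetric matrix $\Gamma\succeq0$ by
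$$\operatorname{tr}(\Gamma Q)=\sum_{j\ne o}a_j|\theta_j-\theta_o|^2+\Lambda|W'|^2. \tag{5}$$
Forgetting is then gradient descent on one half of this convex quadratic penalty. At tied states, (1) gives
$$\frac{\nu_j}{2}\frac{d|x_j|^2}{dt}=\sum_m\langle e\,u_{jm}\,\partial_jY(z_{\cdot m})\rangle+S_j+\nu_j\tilde\delta\;\theta_j\!\cdot\! B+\frac{\eta}{2\nu_j}\sum_m\big\langle e^2\,[\partial_jY(z_{\cdot m})]^2\big\rangle, \tag{6}$$
where
$$S_j=-a_j\,x_j\cdot(x_j-x_o)\quad(j\neq o),\qquad S_o=\sum_{j\ne o}a_j\,x_o\cdot(x_j-x_o).$$
We call the four parts of (6) the gradient, coupling, drift and noise terms.

A *trapping region* is a compact convex subset of $\mathcal S$ with non-empty interior that no solution of (1) leaves.

**Lemma 3.** *Let $\mathcal T_0$ be the set of tied states with $|x_j|\le\ell_j$ for all $j$, where $\ell_j>0$. Suppose that:*

- *the right-hand side of (1) is continuous near $\mathcal T_0$;*
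- *for each $j$, (6) is negative on the face $|x_j|=\ell_j$ of $\mathcal T_0$;*
- *$\epsilon_g\le E$ on $\mathcal T_0$, with $E>0$.*

*Then, for large $\Lambda$, there is a trapping region that contains $\mathcal T_0$ and a stationary state, and on which $\epsilon_g\le2E$.*

*Proof.* Let $\mathcal T_\zeta\subset\mathcal S$ be given by $|x_j|\le\ell_j$ and $|W'|\le\zeta$. The squares of these norms are affine in $(R,Q)$, and they control $|W|$. Hence $\mathcal T_\zeta$ is convex and compact. To obtain an interior point, take the tied state with all $\theta_j=B$ and add a small multiple of $I$ to $Q$.

The derivative of $|x_j|^2$ does not depend on $\Lambda$. By continuity and compactness, for small $\zeta$ it remains negative on the corresponding face of $\mathcal T_\zeta$, and $\epsilon_g\le2E$ on $\mathcal T_\zeta$. Fix such a $\zeta$. On $\mathcal T_\zeta$ we have $d|W'|^2/dt\le-2\Lambda|W'|^2+C'$, where $C'$ is independent of $\Lambda$. For large $\Lambda$ this is negative when $|W'|=\zeta$. So no solution leaves $\mathcal T_\zeta$.

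Let $f$ denote the vector field (1). Starting from any state in $\mathcal T_\zeta$, consider
$$W_s=W+s(G-W\Gamma)+\sqrt s\,\Xi,\qquad B_s=(1-s\tilde\delta)B+\sqrt{1-(1-s\tilde\delta)^2}\,B'.$$
Here $\Xi$ and $B'$ lie in new, mutually orthogonal dimensions, with $\Xi^\top\Xi=\eta G^{(2)}$ and $B'^\top B'=I$. The resulting curve of order parameters has initial velocity $f$. It lies in $\mathcal S$, and by the strict inequalities it stays in $\mathcal T_\zeta$ for small $s\ge0$. Thus $f$ belongs to the tangent cone of $\mathcal T_\zeta$ at every point.

By Brouwer's theorem, the map that sends $p$ to the projection of $p+f(p)$ onto $\mathcal T_\zeta$ has a fixed point. There $f$ also lies in the normal cone, so $f=0$. ∎

Finally, we need the non-degeneracy of the linearized teacher.

**Lemma 4.** *For $x$ with columns $x_1,\dots,x_M$, let $\mathcal A(x)=\sum_mg'(b_m)\,x_m\cdot\xi$. There is $c_0=c_0(g,M)>0$ such that $\|\mathcal A(x)\|^2\ge c_0|x|^2$.*

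*Proof.* By rotation invariance we may work in $\mathbb R^{2M}$, so it suffices to prove injectivity. Suppose that $\mathcal A(x)=0$ and $x_m\ne0$. Fix generic values of all coordinates of $\xi$ other than $b_m$. The equation then expresses $g'$, almost everywhere, as a ratio of two affine functions. A bounded ratio of this kind is constant, so $g$ would be affine. ∎

## 3 Results and Discussion

### 3.1 Lower bounds on the tracking error

**Theorem 1.** *Let $0<\tilde\delta\le1$, $K\ge1$ and $\eta\ge0$. Every training process satisfies:*

*(a) $\bar\epsilon\ge c\,\tilde\delta/K$;*

*(b) $\bar\epsilon\ge c\,\tilde\delta^{4/3}$, if $g$ is smooth;*

*(c) $\bar\epsilon\ge c\,\tilde\delta$, if $g$ is smooth and convex.*

*The constant $c>0$ depends only on $g$ and $M$.*

*Proof.* Fix $s>0$ with $s^2>2\bar\epsilon$. It suffices to prove the three bounds for $s^2$. Since $\tilde\delta\le1$, we may assume that $s$ is below a small constant.

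Along some sequence $T\to\infty$, the average of $\|e\|^2$ over $[0,T]$ is at most $s^2$, and hence that of $\|e\|$ is at most $s$. By Lemma 2, the average of $\Delta$ is then at most $D$, for the following choices:
$$\text{(a) }\lambda=s^2/K,\ D=Cs^2;\qquad\text{(b) }\lambda=s,\ D=Cs;\qquad\text{(c) }\lambda=s^2,\ D=Cs^2 .$$

Divide the inequality of Lemma 1 by $\Delta$ and average over $[0,T]$. The left-hand side is at most $T^{-1}\ln(M/\Delta(0))$, which tends to zero. By Jensen's inequality, the average of $1/\Delta$ is at least $1/D$. By Cauchy–Schwarz, the average of $\|e\|\sqrt\Delta$ is at most $s\sqrt D$. Therefore
$$2\tilde\delta\,\lambda\,(M/D-1)\le Cs\sqrt D+s^2 .$$
Since $s$ is small, $D\le M/2$, and the left-hand side is at least $\tilde\delta\lambda M/D$. The three choices give $\tilde\delta/K\le Cs^2$, $\tilde\delta\le Cs^{3/2}$ and $\tilde\delta\le Cs^2$, respectively. ∎

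The theorem also covers abrupt resets of units. Suppose that, at a locally finite set of times, $W$ is replaced by $WA+\Xi$, where $A$ has operator norm at most $1$ and $\Xi$ is orthogonal to $W$ and $B$. By the variational form (2), such a jump cannot decrease $\Delta$, so the proof is unchanged.

### 3.2 Networks that attain the bounds

**Theorem 2.** *There are $c,C>0$, depending only on $g$ and $M$, with the following property. Let $K$ be a multiple of $M$, $0<\tilde\delta\le c$ and $0\le\eta\le c/K$. In each case below there is a constant symmetric $\Gamma\succeq0$ for which (1), with $\Sigma=0$, has a trapping region. The region contains a stationary state and a state of zero error, and throughout the region:*

*(a) $\epsilon_g\le C\tilde\delta/K$, if $g$ is the ReLU;*

*(b) $\epsilon_g\le C\big[\tilde\delta\ln(2K)/K+\tilde\delta^{4/3}\ln^2(1/\tilde\delta)\big]$, if $g$ is smooth and odd;*

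*(c) $\epsilon_g\le C\tilde\delta$, if $g$ is smooth and $g(0)=0$.*

We verify the hypotheses of Lemma 3. The state of zero error is always the tied state with all $\theta_j=B$. All radii $\ell_j$ will be at most $1/2$, so the drift term in (6) is at most $2M\nu_j\tilde\delta$.

By dominated convergence, the vector field is continuous for smooth $g$. For the ReLU it is continuous wherever all $w_i\ne0$, which holds near the set $\mathcal T_0$ used below.

#### 3.2.1 One time scale: proof of (a) and (c)

The template has a single column. In case (a) take $P=(1/L,\dots,1/L)^\top$, so that $\nu=1/L$. In case (c) take $P=(1,0,\dots,0)^\top$, so that $\nu=1$. In both cases $Y=g$.

Since $g'$ is bounded and almost everywhere continuous, as $|x|\to0$ we have, in $L^2$,
$$e=-\mathcal A(x)+o(|x|),\qquad \sum_mu_m\,g'(z_m)=\mathcal A(x)+o(|x|).$$
Choose the radius $\ell$ by $\ell^2=8M\nu\tilde\delta/c_0$, and let $\tilde\delta$ be small. On the face $|x|=\ell$, Lemma 4 bounds the gradient term by $-c_0\ell^2/2$. The drift term is at most $c_0\ell^2/4$, the noise term is at most $CK\eta\,\ell^2$, and there is no coupling term.

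The sum is negative if $K\eta$ is small. Moreover, $\epsilon_g\le C\ell^2$ on $\mathcal T_0$. Lemma 3 gives (a) and (c). ∎

#### 3.2.2 A cascade of time scales: proof of (b)

*The template.* Fix $n\ge1$. The columns are indexed by $j=-n,\dots,n$, and $o=-n$. For $1\le j\le n$ put $d_j=z_{-j}-z_{1-j}$. We specify the rows of $P$ as linear forms in $z$:

- one row $z_0$;
- for each $j=1,\dots,n$, the two rows $z_j+2^{-j-1}d_j$ and $-z_j+2^{-j-1}d_j$, each repeated $2^j$ times.

Since $d_j^2\le2z_{-j}^2+2z_{1-j}^2$, the squares of these rows sum to
$$z_0^2+\sum_{j=1}^n\big(2^{j+1}z_j^2+2^{-j-1}d_j^2\big)\le\sum_{j=-n}^n2^{j+1}z_j^2 .$$
The difference of the two sides is a positive semidefinite form in $z_{-n},\dots,z_0$. Write it as $2\sum_{l=0}^n\psi_l(z)^2$ with linear forms $\psi_l$, and append the rows $\pm\psi_l$. The columns are now orthogonal, with $\nu_j=2^{j+1}$.

There are at most $2^{n+3}$ rows. We assume $2^{n+3}\le L$ and fill up with zero rows. Because $g$ is odd, neither the rows $\pm\psi_l$ nor the zero rows contribute to the output. Thus
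$$Y(z)=g(z_0)+\sum_{j=1}^n2^j\big[g(z_j^+)-g(z_j^-)\big],\qquad z_j^\pm=z_j\pm2^{-j-1}d_j. \tag{7}$$

*The parameters.* Set
$$\sigma^2=\frac{64M}{c_0}\,n\,2^{-n}\tilde\delta,\qquad \ell_j=2^{j+n}\sigma,\qquad a_j=\frac{c_0\,\sigma}{4n\,\ell_j}.$$
Then $\ell_{-n}=\sigma$, and the product $\ell_j\ell_{-j}=\sigma\ell_n$ is the same for all $j$. We assume
$$n\,\ell_n\le\vartheta,\qquad 2^n\eta\le\vartheta, \tag{8}$$
where $\vartheta\le1/2$ is a small constant to be fixed below. The constants in the following estimates do not depend on $n$ or $\vartheta$.

*Expansion of the output.* Consider a state in $\mathcal T_0$ and one block, whose index $m$ we drop. Write $O(r)$ for a random variable with $L^4$ norm at most $Cr$. The variables $u_j$ and $d_j=u_{-j}-u_{1-j}$ are centered Gaussians with standard deviations at most $\ell_j$ and $3\ell_{-j}$, respectively.

Every point between $z_j^-$ and $z_j^+$ is within $|u_j|+|d_j|$ of $b$. By the mean value theorem, the $j$-th summand of (7) therefore equals $g'(b)\,d_j+O(\ell_{-j}\ell_j)$. Also $g(z_0)=g(b)+g'(b)u_0+O(\ell_0^2)$. The first-order terms telescope, since $u_0+\sum_jd_j=u_{-n}$. Hence
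$$Y=g(b)+g'(b)\,u_{-n}+O(n\sigma\ell_n).$$
Summing over the blocks and using (8), we obtain
$$e=-\mathcal A(x_{-n})+O(\vartheta\sigma)=O(\sigma). \tag{9}$$

*Derivatives of the output.* Put $p_0=g'(z_0)$ and $p_j=\frac12[g'(z_j^+)+g'(z_j^-)]$ for $j\ge1$. Then $p_j=g'(b)+O(\ell_j)$. Differentiating (7) gives
$$\partial_jY=2^j[g'(z_j^+)-g'(z_j^-)]\quad(1\le j\le n),$$
$$\partial_{-j}Y=p_j-p_{j+1}\quad(0\le j<n),\qquad \partial_{-n}Y=p_n .$$
The first expression is at most $C|d_j|$ in absolute value. Consequently, for all $-n\le j\le n$,
$$\partial_jY=\mathbf 1_{\{j=-n\}}\,g'(b)+O(\ell_{-j}). \tag{10}$$
By Hölder's inequality and (8),
$$\Big\|\sum_mu_{jm}\,\partial_jY(z_{\cdot m})-\mathbf 1_{\{j=-n\}}\mathcal A(x_{-n})\Big\|\le C\ell_j\ell_{-j}\le\frac{C\vartheta\sigma}{n}. \tag{11}$$

*The faces.* For every $j$, the choice of $\sigma$ bounds the drift term in (6) by
$$2M\,2^{j+1}\tilde\delta=\frac{c_0\sigma\ell_j}{16n}.$$
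By (8), we also have $\eta/(2\nu_j)\le\vartheta$.

Consider first a face $|x_j|=\ell_j$ with $j>-n$. By (9) and (11), the gradient term is at most $C\vartheta\sigma^2/n$. By (9) and (10), the noise term is at most $C\vartheta\sigma^2\ell_n^2\le C\vartheta\sigma^2/n$. Since $\ell_j\ge2\sigma$, the coupling term satisfies
$$S_j\le-a_j\ell_j(\ell_j-\sigma)\le-\frac{c_0\sigma\ell_j}{8n}.$$
Thus (6) is at most $(\sigma\ell_j/n)(-c_0/16+C\vartheta)$.

Now consider the face $|x_{-n}|=\sigma$. By (9), (11) and Lemma 4, the gradient term is at most $(-c_0+C\vartheta)\sigma^2$. The noise term is at most $C\vartheta\sigma^2$. The $2n$ couplings give
$$S_{-n}\le\sum_{j>-n}a_j\,\sigma\ell_j=\tfrac12c_0\sigma^2 .$$
Thus (6) is at most $(-7c_0/16+C\vartheta)\sigma^2$.

Fix $\vartheta$ so small that both bounds are negative. Lemma 3 and (9) then give a trapping region on which
$$\epsilon_g\le C\,n\,2^{-n}\tilde\delta. \tag{12}$$

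*Choice of $n$.* The second condition in (8) follows from $2^{n+3}\le L$ and $\eta\le c/K$. The first is equivalent to $n2^n\le c_1\tilde\delta^{-1/3}$, for a constant $c_1>0$.

If $L<16$, the claim follows from (c). Otherwise, for small $\tilde\delta$, there is a largest $n\ge1$ with
$$2^{n+3}\le L\qquad\text{and}\qquad n2^n\le c_1\tilde\delta^{-1/3}.$$
If $n+1$ violates the first inequality, then $2^{-n}<16/L$, and (12) is at most $C\tilde\delta\ln(2K)/K$. If it violates the second, then $2^{-n}\le Cn\tilde\delta^{1/3}$. Since $n\le C\ln(1/\tilde\delta)$, the bound (12) is then at most $C\tilde\delta^{4/3}\ln^2(1/\tilde\delta)$. ∎

The template and $\Gamma$ do not depend on the teacher vectors. A learner whose estimate of $B$ is accurate to within $\sigma$ when the drift begins can enter the region by setting every $\theta_j$ to that estimate.

### 3.3 The critical drift of the Erf-SCM

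We now turn from weak drift to the loss of specialization. As in [1], a state is *unspecialized* if each student vector has the same overlap with all teacher vectors. For the Erf-SCM with $K=M=2$, no weight decay and $\eta\to0$, the critical drift reported in [1] is $\tilde\delta_c\approx0.0615$.

**Theorem 3.** *Let $g(x)=\operatorname{erf}(x/\sqrt2)$ and $M\ge2$. Let $K$, $\eta\ge0$ and $\Sigma\succeq0$ be arbitrary, and let $\Gamma$ be symmetric, not necessarily positive semidefinite. If $\tilde\delta\ge2/(9\pi)$, every stationary state of (1) is unspecialized.*

*Proof.* Put $\Phi_{im}=\langle g'(h_i)g'(b_m)\rangle$ and define the symmetric matrix
$$H_{ik}=\Gamma_{ik}+\langle g'(h_i)g'(h_k)\rangle-\mathbf 1_{\{i=k\}}\langle e\,g''(h_i)\rangle .$$
Integration by parts gives $G-W\Gamma=B\Phi^\top-WH$. With $Q^\perp=Q-RR^\top\succeq0$, stationarity therefore means
$$(H+\tilde\delta I)R=\Phi,\qquad HQ^\perp+Q^\perp H=2\tilde\delta RR^\top+\eta G^{(2)}+\Sigma. \tag{13}$$

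Let $v$ be an eigenvector of $H$ with a non-positive eigenvalue. Multiplying the second equation by $v$ on both sides shows that $R^\top v=0$. Hence $r^\top Hr>0$ for every non-zero $r$ in the column space of $R$.

Suppose that the vector with entries $r_i=R_{im}-R_{il}$ is non-zero for some $m\ne l$. The first equation in (13) then gives
$$\sum_ir_i(\Phi_{im}-\Phi_{il})>\tilde\delta\,|r|^2. \tag{14}$$

Fix $i$, and write $R_{im}=p+q$ and $R_{il}=p-q$. The Gaussian integrals are $\Phi_{im}=\frac2\pi U_+^{-1/2}$ and $\Phi_{il}=\frac2\pi U_-^{-1/2}$, where
$$U_\pm=2+2Q_{ii}-(p\pm q)^2\ \ge\ 2+3p^2+3q^2\mp2pq .$$
The inequality uses $Q_{ii}\ge2p^2+2q^2$. It follows that $U_+U_-\ge(2+3p^2)^2$. Since $|r_i|=2|q|$,
$$|\Phi_{im}-\Phi_{il}|=\frac2\pi\,\frac{4|pq|}{\sqrt{U_+U_-}\,\big(\sqrt{U_+}+\sqrt{U_-}\big)}\le\frac2\pi\,\frac{|p|\,|r_i|}{(2+3p^2)^{3/2}}\le\frac{2}{9\pi}|r_i| .$$
In the last step the maximum is attained at $p^2=1/3$. Together with (14), this forces $\tilde\delta<2/(9\pi)$. ∎

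The gradient of any differentiable penalty that depends on $Q$ alone corresponds to a symmetric $\Gamma$. So no combination of width, such a penalty and additive noise extends stationary specialization by more than about 15% beyond the value reported in [1].

### 3.4 Discussion: Erf, ReLU and softplus networks

Theorems 1 and 2 together give the table in Sec. 1. For matching complexity, $K=M$, the optimal error is of order $\tilde\delta$ for all three activations. In the setting of [1], forgetting can therefore improve only the constant.

The exponent $4/3$ has a simple interpretation, which the proofs do not rely on. Spreading a correction over $k$ cancelling pairs makes it respond $k$ times faster and leaves a lag error of order $\tilde\delta/k$. But the pairs must themselves stay aligned with the moving teacher, which takes a total force of order $k\tilde\delta$. Non-expanding forgetting cannot supply this force. It must come from the residual, at the price of an error of order $(k\tilde\delta)^2$. The two errors balance at $k\approx\tilde\delta^{-1/3}$.

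Copies of a ReLU unit avoid this price because they can be made arbitrarily short. Softplus units with positive output weights gain at most a constant factor, because their curvatures cannot cancel. Thus the unlimited benefit of width does not carry over from the ReLU to a softplus of any fixed sharpness $\beta$.

It was suggested in [1] that drift might make surplus units harmful. Take the learning rate $\eta=c/K$ allowed in Theorem 2, and let $K\delta$ be small. In terms of the unscaled drift, the optimal errors are then of order
$$\delta\ \ \text{(ReLU)},\qquad \delta+(K\delta)^{4/3}\ \ \text{(Erf, up to logarithms)},\qquad K\delta\ \ \text{(softplus)}.$$
Under this scaling, and with the best forgetting, surplus units cost at most a constant factor for the ReLU. For Erf they cost at most logarithmic factors up to $K\approx\delta^{-1/4}$, and a power of $K$ beyond that width.

## 4 Summary and Outlook

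**Tracking error.** Within the ODE description, we have determined the order of the best tracking error over all non-expanding mechanisms of forgetting, for weak drift and learning rates of at most $c/K$. For odd smooth activations, the optimal exponent over all widths is $4/3$. It is reached, up to logarithms, with about $\tilde\delta^{-1/3}$ units and a fixed convex quadratic penalty.

**Specialization.** With symmetric forgetting, stationary specialization of the Erf-SCM requires $\tilde\delta<2/(9\pi)$ at every width.

**Outlook.** Our construction maintains a good solution, but we have not shown that training reaches it from a random start. We do not know whether scalar weight decay can give an exponent larger than $1$ for Erf units, or which power of the logarithm is correct. Estimates for finite $N$ that are uniform in $K$ also remain open.
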